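# Sharp Multi-Step Stationarity Transfer for Inexact Proximal-Gradient Methods on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal-gradient step with a relative residual can increase the stationarity measure. Mei recently determined the largest one-step increase, using quadratic examples, and showed that interior worst cases cannot occur twice in a row. We determine how large the increase can become over many steps when both terms of the objective are quadratic, their sum is convex, the stepsize is constant, and the tolerance $\eta>0$ lies in the descent range. When both terms are convex, the answer is governed by $c=\sqrt{1-\eta^2}$; a weakly convex term only rescales $\eta$. In dimension $n$, the worst ratio over all numbers of steps has order $c^{-(n-1)}$. For an affine smooth term it equals $c^{-(n-1)}$, the $(n-1)$th power of the convex one-step factor. In unrestricted dimension, the worst ratio has order $N^\beta$ after $N$ steps and order $\kappa^\beta$ at condition number $\kappa$, where $\beta=\frac{1-c}{2(1+c)}$. Over positive definite quadratics, the squared stationarity measure and the objective gap at the last iterate have worst-case order $N^{-2c/(1+c)}$. Thus the known $O(1/N)$ bound on the smallest squared stationarity measure does not extend to the last iterate, even for quadratics.

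## 1. Introduction

On a convex composite problem, an exact proximal-gradient step of standard length never increases the norm of the smallest subgradient. This property is lost when the proximal subproblem is solved only up to a relative residual. Mei [8] computed the largest possible ratio $C_1^\star$ of output to input stationarity and introduced its $N$-step analogue $C_N^\star$. In the interior regime, where the extremal residual is not parallel to the step, [8] proves that $C_2^\star<(C_1^\star)^2$. Convex problems with a positive tolerance in the descent range always lie in this regime. For them, the multi-step lower bound of [8] is $1$, and the upper bound is exponential in $N$. How much of the one-step increase can accumulate along a run?

We answer this question for convex objectives that are sums of two quadratics. All the extremal examples of [8] are quadratic, so quadratics are the natural place to test repeatability. The two Hessians need not commute, and the proximal term may be weakly convex.

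Earlier work on relative errors has addressed linear rates, sublinear rates, and lower bounds. Linear rates are known for inexact Richardson iteration [5], variable preconditioning [6], and inexact gradient methods on strongly convex functions [3, 4, 7, 9]. For the transient growth of the gradient on a quadratic with condition number $\kappa$, descent of the objective gives the bound $\sqrt\kappa$. Without strong convexity, performance estimation has been applied to inexact proximal methods [2] and to relatively inexact gradient descent [11], whose one-step extremizers were completed in [13]. The multi-step complexity guarantees of [8, 11] concern the best iterate. Vasin and Gasnikov [10] use quadratics to rule out the $O(1/N^2)$ rate for linear-span methods with relative gradient errors. Their lower bound still decays faster than $1/N$. To our knowledge, the sharp growth of the gradient norm on quadratics has not been determined before.

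We first fix the dimension $n$ and allow any number of steps. For an affine smooth term, the worst ratio is exactly $(C_1^\star)^{n-1}$, where $C_1^\star=(1-\eta^2)^{-1/2}$ is the one-step factor for a convex proximal term. The interior factor can therefore be collected once for each additional eigenvalue, and no more often. Each repetition is spread over many steps, which is consistent with the two-step obstruction of [8]. For a quadratic smooth term, we determine the worst ratio up to a constant independent of $n$.

We then leave the dimension free and bound either the number of steps or the condition number. In both cases the growth is a power law with the same explicit exponent $\beta\in(0,\frac12)$. The upper bound uses a resolvent norm that changes with the number of remaining steps. The lower bound uses a self-similar family of scalar trajectories. In particular, $C_N^\star$ is unbounded on convex problems for every positive tolerance in the descent range.

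These estimates also give a tolerance-selection rule and the exact order of last-iterate convergence on positive definite quadratics. For example, with convex terms and $\eta=0.6$, the worst ratio has order $1.25^n$ in the dimension and $N^{1/18}$ in the number of steps. The worst objective gap then has order $N^{-8/9}$.

Section 2 gives the setting and two model recursions. Section 3 treats fixed dimension. Section 4 treats the number of steps and the condition number. Section 5 derives the consequences for tolerances and last iterates.

## 2. Problem setting and preliminaries

We use the residual model of [8] for minimizing $\zeta=f+g$ over $\mathbb R^n$. Fix a stepsize $\alpha>0$, a smoothness constant $L\ge0$, a weak convexity modulus $\rho\ge0$, and a tolerance $\eta$. Vector norms are Euclidean and matrix norms are spectral.

### 2.1. Quadratic stationarity-transfer factors

**Definition 2.1 (Convex quadratic pair).** A pair $(f,g)$ of polynomials of degree at most two is a *convex quadratic pair* if the Hessians $A=\nabla^2f$ and $B=\nabla^2g$ satisfy
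$$0\preceq A\preceq LI,\qquad B\succeq-\rho I,\qquad A+B\succeq0 .$$
The pair is *definite* if $A+B\succ0$. In that case $x^\star$ is the minimizer of $\zeta$, and $\zeta^\star=\zeta(x^\star)$.

For such a pair, the directional-stationarity measure is $\mathcal D_\zeta(x)=\|\nabla\zeta(x)\|$. A sequence $x^0,\dots,x^N$ is *admissible* if
$$x^{k+1}=x^k-\alpha G_k,\qquad e_k=\nabla f(x^k)+\nabla g(x^{k+1})-G_k,\qquad \|e_k\|\le\eta\|G_k\|. \tag{2.1}$$
Writing $w_k=\nabla\zeta(x^k)$ and $H=\alpha(A+B)$, we have
$$w_{k+1}=w_k-HG_k,\qquad w_k=(I+\alpha B)G_k+e_k,\qquad w_{k+1}=(I-\alpha A)G_k+e_k. \tag{2.2}$$

Set $\nu=\min\{L,\rho\}$. Since $B\succeq-A$, every convex quadratic pair satisfies $B\succeq-\nu I$. Our standing assumption is
$$0<\eta<1-\frac{\alpha(L+\nu)}2 . \tag{2.3}$$
This is the descent condition of [8, Corollary 6.3] with $\rho$ replaced by $\nu\le\rho$. If $\rho<L$ and $\eta$ slightly exceeds this range, the scalar example in the proof of [8, Theorem 5.3] has a convex objective and grows geometrically. The upper limit in (2.3) therefore cannot be raised in that case.

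Condition (2.3) implies $\alpha L<2$ and $\eta<1-\alpha\nu$. We define
$$b=1-\alpha\nu,\qquad \sigma=\frac\eta b,\qquad c=\sqrt{1-\sigma^2},\qquad \tau=\frac\sigma c,$$
$$\beta=\frac{1-c}{2(1+c)},\qquad \gamma=1-2\beta=\frac{2c}{1+c}. \tag{2.4}$$
Thus $0<\sigma<1$, and $\sigma=\eta$ if $\rho=0$ or $L=0$.

The letter $C$ denotes a positive constant that depends only on $\alpha L$, $\alpha\rho$, and $\eta$, and may change from line to line. We write $X\asymp Y$ if $Y/C\le X\le CY$.

**Definition 2.2 (Quadratic transfer factors).** Consider the ratio $\mathcal D_\zeta(x^N)/\mathcal D_\zeta(x^0)$ over convex quadratic pairs and admissible sequences with $\mathcal D_\zeta(x^0)>0$.

- $Q_{\dim}(n)$ is its supremum over all pairs on $\mathbb R^n$ and all $N\ge0$.
- $Q_N$ is its supremum for fixed $N$, over all dimensions.
- $Q_{\rm cond}(\kappa)$ is its supremum over all dimensions, all $N\ge0$, and all definite pairs for which $A+B$ has condition number at most $\kappa$.

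The factor $C_N^\star$ of [8] is a supremum over a larger class, so $Q_N\le C_N^\star$.

### 2.2. Two model recursions

Our examples are built from the implicit recursion
$$w_{k+1}=w_k-Mu_k,\qquad \|w_{k+1}-u_k\|\le\sigma\|u_k\|. \tag{2.5}$$

**Lemma 2.3 (Realization).** *Suppose that $M\succ0$ and that (2.5) holds. Then there are a definite pair with $A+B=(b/\alpha)M$ and an admissible sequence with $\nabla\zeta(x^k)=w_k$. Moreover, $\zeta(x^0)-\zeta^\star=\frac\alpha{2b}\langle w_0,M^{-1}w_0\rangle$.*

*Proof.* Take $f(x)=\frac\nu2\|x\|^2$, $\zeta(x)=\frac b{2\alpha}\langle x,Mx\rangle$, $g=\zeta-f$, and $x^k=\frac\alpha bM^{-1}w_k$. This pair satisfies Definition 2.1. We have $G_k=u_k/b$, and (2.2) gives $e_k=w_{k+1}-u_k$. Hence $\|e_k\|\le\sigma b\|G_k\|=\eta\|G_k\|$. The formula for the gap follows by substitution. ∎

For upper bounds with $L>0$, the difficulty is that $A$ and $B$ need not commute. A change of metric reduces the problem to an explicit recursion with a single symmetric matrix:
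$$v_{k+1}=v_k-Sd_k,\qquad \|d_k-v_k\|\le\sigma\|v_k\|,\qquad 0\preceq S\preceq\bar\lambda I,\qquad \bar\lambda<\frac2{1+\sigma}. \tag{2.6}$$

**Lemma 2.4 (Reduction to one matrix).** *There is a number $\bar\lambda$, depending only on $\alpha L$, $\alpha\rho$, and $\eta$, such that every admissible sequence yields a solution of (2.6) with*
$$\|v_0\|\le C\|w_0\|,\qquad \|w_{k+1}\|\le C\|v_k\|.$$
*If the pair is definite and $A+B$ has condition number at most $\kappa$, then $S\succ0$ has condition number at most $C\kappa$, and*
$$\langle v_0,S^{-1}v_0\rangle=\frac{2(1+\sigma)}\alpha\bigl(\zeta(x^0)-\zeta^\star\bigr).$$

*Proof.* Let $W=(1-\eta)I+\alpha B$, so that $W\succeq(b-\eta)I\succ0$. Define
$$v_k=W^{-1/2}w_k,\qquad y_k=W^{1/2}G_k,\qquad d_k=(1+\sigma)y_k,\qquad S=\frac{W^{-1/2}HW^{-1/2}}{1+\sigma}.$$
Then $v_{k+1}=v_k-Sd_k$.

Put $r_k=e_k+\eta G_k$. The residual condition is equivalent to $\|r_k\|^2\le2\eta\langle r_k,G_k\rangle$, and (2.2) gives $v_k-y_k=W^{-1/2}r_k$. Therefore
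$$\|v_k-y_k\|^2\le\frac{\|r_k\|^2}{b-\eta}\le\frac{2\sigma}{1-\sigma}\langle v_k-y_k,y_k\rangle .$$
Multiplying by $1-\sigma^2$ and expanding gives
$$(1-\sigma^2)\|v_k\|^2-2\langle v_k,d_k\rangle+\|d_k\|^2\le0,$$
which says that $\|d_k-v_k\|\le\sigma\|v_k\|$.

Next,
$$H\preceq W+(\alpha L-1+\eta)I\preceq\theta W,\qquad \theta=1+\frac{\max\{\alpha L-1+\eta,0\}}{b-\eta}.$$
Condition (2.3) gives $\theta<2$, so we may take $\bar\lambda=\theta/(1+\sigma)$.

The bound on $\|v_0\|$ follows from $W\succeq(b-\eta)I$. Since $\|I-\alpha A\|\le1$ and $\|y_k\|\le\|v_k\|$, (2.2) also gives $\|w_{k+1}\|\le(1+\eta)\|G_k\|\le C\|v_k\|$.

Finally, suppose that $H$ has spectrum in $[\mu,\kappa\mu]$ with $\mu>0$. Then $W\preceq I+H\preceq(1+1/\mu)H$. The spectrum of $S$ thus lies between $\frac14\min\{1,\mu\}$ and $\min\{2,\kappa\mu/(b-\eta)\}$, which bounds its condition number by $C\kappa$. The last identity follows from $\langle v_0,S^{-1}v_0\rangle=(1+\sigma)\langle w_0,H^{-1}w_0\rangle$. ∎

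We analyze (2.6) in an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_i$. For a nonnegative function $P$, write $\|v\|_P^2=\sum_iP(\lambda_i)v_i^2$. Define
$$R(z,\lambda)=\frac{(1-z)^2}{1-\lambda z}-c^2,\qquad m(\lambda)=1-\frac{c^2\lambda}2 .$$
Then $\sigma<m(\lambda)\le1$ on $[0,\frac2{1+\sigma})$, and
$$(1-\lambda z)R(z,\lambda)=z^2-2m(\lambda)z+\sigma^2. \tag{2.7}$$
The next lemma is a standard multiplier argument of the kind used in [3, 7].

**Lemma 2.5 (Weighted one-step bound).** *Let $\omega>0$ and $z_i=\lambda_iP(\lambda_i)/\omega$. If $\lambda_iz_i<1$ for all $i$, then every step of (2.6) satisfies*
$$\|v_{k+1}\|_P^2\le\|v_k\|_P^2+\omega\sum_iR(z_i,\lambda_i)\,v_{k,i}^2 .$$

*Proof.* Drop the index $k$, and add the nonnegative number $\omega(\sigma^2\|v\|^2-\|d-v\|^2)$ to $\|v-Sd\|_P^2$. The $i$th coordinate contributes
$$P(\lambda_i)v_i^2+\omega\bigl[2(1-z_i)v_id_i-(1-\lambda_iz_i)d_i^2-c^2v_i^2\bigr].$$
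The maximum of the bracket over $d_i$ is $R(z_i,\lambda_i)v_i^2$. ∎

## 3. Repeatability in fixed dimension

We attach one weighted norm to each eigenvalue. The first norm never increases. Each later one can increase only while it is controlled by its predecessor.

### 3.1. Upper bounds

The argument is exact when the smooth term is affine.

**Proposition 3.1 (Affine smooth term).** *Suppose that $L=0$ and that $B$ has $p$ distinct eigenvalues. Then every admissible sequence satisfies*
$$\mathcal D_\zeta(x^N)\le c^{-(p-1)}\,\mathcal D_\zeta(x^0).$$

*Proof.* Work in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$, and let $t_1<\dots<t_p$ be the distinct eigenvalues. Define
$$V_j(w)=\sum_{\lambda_i\le t_j}w_i^2+\sum_{\lambda_i>t_j}\frac{t_j}{\lambda_i}w_i^2 .$$
Then $V_j(w)\le\|w\|^2=V_p(w)$.

Fix $j$ with $t_j>0$ and a step $k$. Write $w=w_{k+1}$, and let $w^<$ be the component of $w$ on the eigenvalues below $t_j$. Let $D$ be the diagonal matrix with entries $\min\{\lambda_i/t_j,1\}$, and put $\delta=\langle Dw,w\rangle$. Then
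$$\|Dw\|^2\le\delta,\qquad \|w\|^2-\|w^<\|^2\le\delta .$$

Since $A=0$, the residual condition reads $\|w-G_k\|\le\eta\|G_k\|$. This is equivalent to $\|c^2G_k-w\|\le\eta\|w\|$. Using $w_k=w+HG_k$ and the convexity of $V_j$, we obtain
$$V_j(w_k)-V_j(w)\ge2t_j\langle Dw,G_k\rangle\ge\frac{2t_j}{c^2}\bigl(\delta-\eta\|w\|\sqrt\delta\bigr).$$
If $V_j$ increases strictly at this step, then $\delta<\eta^2\|w\|^2$, and hence
$$c^2\|w\|^2<\|w^<\|^2 . \tag{3.1}$$

For $j=1$, (3.1) is impossible, so $V_1$ is nonincreasing. This also holds if $t_1=0$, because $V_1$ is then constant along the sequence.

For $j\ge2$, (3.1) implies $V_j(w)\le c^{-2}V_{j-1}(w)$. The maximum of $V_j(w_k)$ over $k$ is attained at $k=0$ or directly after a strict increase. By induction on $j$,
$$\max_kV_j(w_k)\le c^{-2(j-1)}\|w_0\|^2 .$$
Taking $j=p$ completes the proof. ∎

A quadratic smooth term adds an error at each level of this induction. These errors turn out to be summable.

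**Proposition 3.2 (Quadratic smooth term).** *Every admissible sequence of a convex quadratic pair on $\mathbb R^n$ satisfies $\mathcal D_\zeta(x^N)\le Cc^{-(n-1)}\mathcal D_\zeta(x^0)$.*

*Proof.* By Lemma 2.4, it suffices to prove $\|v_k\|\le Cc^{-(n-1)}\|v_0\|$ for (2.6). Let $t_1<\dots<t_p$ be the distinct eigenvalues of $S$. Set $P_j(\lambda)=m(\lambda)$ for $\lambda\le t_j$ and $P_j(\lambda)=m(\lambda)t_j/\lambda$ otherwise. Define
$$\bar V_j=\max\Bigl\{\|v_0\|^2,\ \max_k\|v_k\|_{P_j}^2\Bigr\}.$$

For $t=t_j>0$, we apply Lemma 2.5 with $P=P_j$ and $\omega=t$. Write $m_i=m(\lambda_i)$, so that $z_i=m_i\min\{\lambda_i/t,1\}$. The lemma applies because
$$c^2(1-\lambda_im_i)=(1-m_i)^2+m_i^2-\sigma^2>0 .$$
If $\lambda_i\ge t$, then $z_i=m_i$, and (2.7) gives $R(z_i,\lambda_i)\le-(m_i^2-\sigma^2)$. If $\lambda_i<t$, then $z_i+\lambda_i\le1+\frac{1+\sigma^2}2\lambda_i\le2$. This gives $(1-z_i)^2\le1-\lambda_iz_i$, so $R(z_i,\lambda_i)\le\sigma^2$. With $v_k^<$ denoting the component on the eigenvalues below $t$, we obtain
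$$\|v_{k+1}\|_{P_j}^2-\|v_k\|_{P_j}^2\le t\Bigl(\sigma^2\|v_k^<\|^2-\sum_{\lambda_i\ge t}(m_i^2-\sigma^2)v_{k,i}^2\Bigr). \tag{3.2}$$
In particular, $\bar V_1=\|v_0\|^2$. This remains true if $t_1=0$, because $\|v_k\|_{P_1}$ is then constant.

Now let $j\ge2$. The function $m/(m^2-\sigma^2)$ is smooth on $[0,\bar\lambda]$ and equals $c^{-2}$ at zero, so it is at most $c^{-2}+C\lambda$. Therefore
$$P_j(\lambda_i)\le(c^{-2}+Ct)(m_i^2-\sigma^2)\qquad\text{for }\lambda_i\ge t .$$
If the left side of (3.2) is positive, then the sum on the right is less than $\sigma^2\|v_k^<\|^2$. Since $1+\sigma^2c^{-2}=c^{-2}$, it follows that
$$\|v_{k+1}\|_{P_j}^2\le\bigl(1+\sigma^2(c^{-2}+Ct)+\sigma^2t\bigr)\|v_k^<\|^2\le c^{-2}(1+Ct)\|v_k^<\|^2 .$$
Moreover, $\|v_k^<\|^2\le\bar V_{j-1}/m(t)\le(1+Ct)\bar V_{j-1}$. Arguing as in Proposition 3.1 gives
$$\bar V_j\le c^{-2}(1+Ct_j)\bar V_{j-1}. \tag{3.3}$$

If $t_{j-1}\ge c^2t_j$, then $P_j\le c^{-2}P_{j-1}$, so (3.3) holds without the factor $1+Ct_j$. Among the remaining indices, each $t_j$ is less than $c^2$ times the next one. These $t_j$ sum to at most $\bar\lambda/\sigma^2$, and hence $\bar V_p\le Cc^{-2(p-1)}\|v_0\|^2$. The result follows because $p\le n$ and $P_p>\sigma$ on the spectrum of $S$. ∎

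### 3.2. Exact dependence on the dimension

To match these bounds, we excite widely separated eigenvalues one at a time, from the smallest to the largest. A similar separation of scales underlies the classical failure of maximal regularity in the supremum norm [1].

**Proposition 3.3 (Repetition construction).** *For every $n\ge1$, we have $Q_{\dim}(n)\ge c^{-(n-1)}$. This value is approached by definite pairs.*

*Proof.* By Lemma 2.3, it suffices to construct solutions of (2.5). Let $K\ge1$ be an integer, and let $M$ be diagonal with entries $\lambda_i=K^{2(i-n)}$. Start from $w_0=(1,0,\dots,0)$ and perform phases $i=2,\dots,n$. Phase $i$ consists of $K/\lambda_i$ steps.

During phase $i$, write $w=(p,y,0)$ with $p\in\mathbb R^{i-1}$ and $y\in\mathbb R$. At the start of the phase, $y=0$. Let $M'$ be the leading block of $M$ of order $i-1$. Each step is defined by
$$p^+=(I+c^{-2}M')^{-1}p,\qquad y^+=\frac{y+\lambda_i\tau\|p^+\|}{1+\lambda_i},\qquad u=\bigl(c^{-2}p^+,\ y^+-\tau\|p^+\|,\ 0\bigr).$$
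Then $w^+=w-Mu$. Since $c^{-2}-1=\tau^2$,
$$\|w^+-u\|^2=(\tau^4+\tau^2)\|p^+\|^2=\sigma^2c^{-4}\|p^+\|^2\le\sigma^2\|u\|^2 .$$
Thus (2.5) holds.

Within the phase, $\|p\|$ is nonincreasing. Its final value is at least $e^{-1/(c^2K)}$ times its initial value, because $\|M'\|K/\lambda_i=1/K$. Also, $(1+\lambda_i)^{-K/\lambda_i}\le2^{-K}$, since $\lambda_i\le1$. Hence $y\ge(1-2^{-K})\tau\|p\|$ at the end of the phase.

Each phase therefore multiplies $\|w\|$ by at least
$$e^{-1/(c^2K)}\sqrt{1+\tau^2(1-2^{-K})^2}.$$
This tends to $1/c$ as $K\to\infty$, and there are $n-1$ phases. ∎

**Theorem 3.4 (Transfer factor in dimension $n$).** *Under (2.3), for every $n\ge1$,*
$$c^{-(n-1)}\le Q_{\dim}(n)\le Cc^{-(n-1)}.$$
*If $L=0$, then*
$$Q_{\dim}(n)=(1-\eta^2)^{-(n-1)/2}=C_1^\star(\alpha,0,0,\eta)^{\,n-1},$$
*where $C_1^\star(\alpha,L,\rho,\eta)$ is the one-step factor of [8].*

*Proof.* Combine Propositions 3.1–3.3. The last equality uses $C_1^\star(\alpha,0,0,\eta)=(1-\eta^2)^{-1/2}$, which is the interior case of [8, Theorem 4.4] with $L=\rho=0$. ∎

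## 4. Tight dependence on the number of steps and the condition number

The construction of Proposition 3.3 needs long phases and a large condition number. When either resource is limited, many eigenvalues have to be excited at the same time.

### 4.1. A resolvent bound

For $q\ge1$, define
$$\Phi_q(v)=\langle v,(I+qS)^{-1}v\rangle .$$
We let $q$ grow linearly as we move backward from the last iterate. Weights that depend on the remaining horizon also appear in last-iterate analyses of subgradient methods [12].

**Proposition 4.1 (Resolvent bound).** *Let (2.6) hold. For $q\ge1$, $k\ge0$, and $q'=q+(1+c)k$,*
$$\Phi_q(v_k)\le C\Bigl(\frac{q'}q\Bigr)^{2\beta}\Phi_{q'}(v_0),$$
*where $C$ depends only on $\sigma$ and $\bar\lambda$.*

*Proof.* We first choose a correction factor for the large eigenvalues. Fix $\varepsilon>0$ with $(1+\varepsilon)\bar\lambda<2/(1+\sigma)$, and define
$$\psi(\lambda)=\widehat m+\sqrt{\widehat m^2-\sigma^2},\qquad \widehat m=m\bigl((1+\varepsilon)\lambda\bigr).$$
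The function $\psi$ is smooth on $[0,\bar\lambda]$, and $\sigma<\psi\le\psi(0)=1+c$. It satisfies
$$(1-\psi)^2=c^2\bigl(1-(1+\varepsilon)\lambda\psi\bigr).$$
Hence $\lambda\psi\le1/(1+\varepsilon)$, and
$$R(\psi,\lambda)=-\frac{c^2\varepsilon\lambda\psi}{1-\lambda\psi}\le-\varepsilon_1\lambda,\qquad \varepsilon_1=c^2\varepsilon\sigma .$$

Consider the smooth function
$$F(\lambda,\xi)=R\bigl(\psi(\lambda)(1-\xi),\lambda\bigr)-(1+c)\psi(\lambda)(\xi^2-\gamma\xi)$$
on $[0,\bar\lambda]\times[0,1]$. The value of $\gamma$ in (2.4) gives
$$F(0,\xi)=\bigl((1+c)\xi-c\bigr)^2-c^2-(1+c)^2(\xi^2-\gamma\xi)=0 .$$
We also have $F(\lambda,0)\le-\varepsilon_1\lambda$. Let $K$ be an upper bound for $|\partial_\lambda\partial_\xi F|$. Integrating this derivative over $[0,\lambda]\times[0,\xi]$ yields
$$F(\lambda,\xi)\le\lambda(K\xi-\varepsilon_1)\le\frac{K^2}{4\varepsilon_1}\lambda\xi^2 . \tag{4.1}$$

Now apply Lemma 2.5 with
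$$P_q(\lambda)=\frac{\psi(\lambda)q^{2\beta}}{1+q\lambda},\qquad \omega=q^{2\beta-1}.$$
For $\xi=1/(1+q\lambda)$, direct computation gives
$$z=\frac{\lambda P_q}\omega=\psi\,(1-\xi),\qquad \partial_qP_q=\omega\psi\,(\xi^2-\gamma\xi).$$
In particular, $\lambda z<1$. By (4.1) and $\lambda\xi\le1/q$,
$$\omega R(z,\lambda)=(1+c)\,\partial_qP_q+\omega F(\lambda,\xi)\le(1+c)\,\partial_qP_q+Cq^{-2}P_q .$$

We have $|\partial_q^2P_q|\le5q^{-2}P_q$, and $q^{-2}P_q$ is decreasing in $q$. Taylor's formula therefore gives
$$P_q+(1+c)\,\partial_qP_q\le P_{q+1+c}+10q^{-2}P_q .$$
Since $P_q\le3P_{q+1+c}$ for $q\ge1$, Lemma 2.5 yields
$$\|v_{j+1}\|_{P_q}^2\le(1+Cq^{-2})\,\|v_j\|_{P_{q+1+c}}^2$$
for every step $j$ and every $q\ge1$.

Apply this inequality $k$ times. The product of the factors is at most $\exp(C\sum_{i\ge1}i^{-2})$, so $\|v_k\|_{P_q}^2\le C\|v_0\|_{P_{q'}}^2$. The claim follows from $\sigma<\psi\le2$. ∎

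### 4.2. A self-similar construction

In the matching example, all coordinates follow one profile, each on the time scale of its own eigenvalue. We first distribute the eigenvalues continuously. We then select finitely many of them by Carathéodory's theorem, a device also used in [10].

**Proposition 4.2 (Tightness construction).** *There is a constant $\varepsilon>0$, depending only on $\sigma$, with the following property. For every $N\ge1$, there are a diagonal matrix $M$ of order at most $N+2$, with spectrum in $[\varepsilon/N,1]$, and a solution of (2.5) such that*
$$\|w_N\|\ge C^{-1}N^\beta\|w_0\|>0 .$$

*Proof.* Define the profile and its residual defect by
$$\phi(t)=\Bigl(1+\frac{1+c}{c^2}t\Bigr)e^{-t/c},\qquad h(t)=\bigl(\phi(t)-\phi'(t)\bigr)^2-\sigma^2\phi'(t)^2 .$$
With $s=(1+c)t/c^2$, we have $\phi'(t)=c^{-2}(1-cs)e^{-t/c}$, and hence
$$h(t)=\tau^2e^{-2t/c}\Bigl(-1-2s+\frac{2c}{1-c}s^2\Bigr).$$

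Let $d\mu=\lambda^{2\beta-1}e^{-r\lambda}\,d\lambda$ on $(0,\infty)$, where $r\ge1$ is chosen below. For an integer $j\ge0$, put $T_j=r+2j/c$ and $\xi_j=1-r/T_j\in[0,1)$. Using $2\beta=\frac{1-c}{1+c}$ and $2\beta+1=\frac2{1+c}$, we evaluate three Gamma integrals and obtain
$$\begin{aligned}
\int_0^\infty h(j\lambda)\,d\mu
&=\tau^2\Gamma(2\beta)T_j^{-2\beta}\Bigl(-1-\frac{1-c}c\xi_j+\frac{\xi_j^2}c\Bigr)\\
&=-\tau^2\Gamma(2\beta)T_j^{-2\beta}(1-\xi_j)\Bigl(1+\frac{\xi_j}c\Bigr)\\
&\le-\tau^2\Gamma(2\beta)\,r\,T_j^{-2\beta-1}.
\end{aligned} \tag{4.2}$$

We next pass to discrete time. Define
$$a_j(\lambda)=\frac{\phi((j+1)\lambda)-\phi(j\lambda)}\lambda,\qquad h_j(\lambda)=\bigl(\phi(j\lambda)-a_j(\lambda)\bigr)^2-\sigma^2a_j(\lambda)^2 .$$
The function $U(t)=(1+t)e^{-t/c}$ is decreasing on $[0,\infty)$, and $|\phi|$, $|\phi'|$, and $|\phi''|$ are at most $CU$. Since $a_j(\lambda)$ is the mean of $\phi'$ over $[j\lambda,(j+1)\lambda]$,
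$$|a_j(\lambda)|\le CU(j\lambda),\qquad |a_j(\lambda)-\phi'(j\lambda)|\le C\lambda U(j\lambda).$$
It follows that $h_j(\lambda)\le h(j\lambda)+C\lambda U(j\lambda)^2$. After enlarging $C$, the right side is nonnegative for $\lambda>1$, because $|h|\le CU^2$.

Since $j\le T_j$, we have $\int_0^\infty\lambda U(j\lambda)^2\,d\mu\le CT_j^{-2\beta-1}$. Together with (4.2), this gives
$$\int_0^1h_j\,d\mu\le\bigl(C-\tau^2\Gamma(2\beta)r\bigr)T_j^{-2\beta-1},$$
where $C$ does not depend on $r$ or $j$. We now fix $r$ so large that
$$\int_0^1h_j\,d\mu\le0\qquad\text{for all }j\ge0 . \tag{4.3}$$

We then remove the smallest eigenvalues. Since $h(0)=-\tau^2$, continuity of $\phi$ and $\phi'$ gives an $\varepsilon\in(0,\frac12]$ such that
$$-\tfrac43\tau^2\le h_j(\lambda)\le-\tfrac23\tau^2\qquad\text{whenever }0<(j+1)\lambda\le\varepsilon .$$
Set $\lambda_0=\varepsilon/N$. Let $\mu'$ be the restriction of $\mu$ to $[\lambda_0,1]$, plus an atom of mass $2\mu((0,\lambda_0))$ at $\lambda_0$. For $j<N$, this replacement does not increase the integral in (4.3). Hence $\int h_j\,d\mu'\le0$ for $0\le j<N$.

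The mass of $\mu'$ is at least $\mu((0,1])$, which is a positive constant. Moreover,
$$\int\phi(N\lambda)^2\,d\mu'\le\int_0^\infty\phi(N\lambda)^2\lambda^{2\beta-1}\,d\lambda+C\lambda_0^{2\beta}\le CN^{-2\beta}.$$

The $N+1$ functions $h_0,\dots,h_{N-1}$ and $\phi(N\,\cdot)^2$ are continuous on $[\lambda_0,1]$. By Carathéodory's theorem, there is a positive measure $\sum_i\pi_i\delta_{\lambda_i}$ on this interval, with at most $N+2$ atoms, that has the same mass as $\mu'$ and the same integrals of these functions. Set
$$M=\operatorname{diag}(\lambda_i),\qquad w_{N-j}=\bigl(\sqrt{\pi_i}\,\phi(j\lambda_i)\bigr)_i,\qquad u_{N-j-1}=\bigl(\sqrt{\pi_i}\,a_j(\lambda_i)\bigr)_i .$$
For $k=N-j-1$, we have $w_{k+1}=w_k-Mu_k$ and
$$\|w_{k+1}-u_k\|^2-\sigma^2\|u_k\|^2=\int h_j\,d\mu'\le0 .$$
Thus (2.5) holds. Finally, $\|w_N\|^2$ is the mass of $\mu'$, while $0<\|w_0\|^2\le CN^{-2\beta}$. ∎

The exponents in Propositions 4.1 and 4.2 agree, which gives the following result.

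**Theorem 4.3 (Sharp growth exponent).** *Under (2.3), for all $N\ge1$ and $\kappa\ge1$,*
$$Q_N\asymp N^\beta,\qquad Q_{\rm cond}(\kappa)\asymp\kappa^\beta .$$
*In particular, if $\rho=0$ and $0<\eta<1-\alpha L/2$, then $C_N^\star\ge C^{-1}N^\beta\to\infty$.*

*Proof.* Apply Lemma 2.4, and then Proposition 4.1 with $q=1$ and $k=N-1$. Here $N\le q'\le2N$, and $\|v\|^2\le3\Phi_1(v)$ because $S\preceq2I$. Hence
$$\|w_N\|^2\le C\|v_{N-1}\|^2\le CN^{2\beta}\Phi_N(v_0). \tag{4.4}$$
Since $\Phi_N(v_0)\le\|v_0\|^2\le C\|w_0\|^2$, we obtain $Q_N\le CN^\beta$.

For a definite pair, let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $S$, and take $q=2/\lambda_{\max}\ge1$. Using $s^{2\beta}\le1+s$ for $s\ge0$, we get, for every $k$,
$$\|v_k\|^2\le3\Phi_q(v_k)\le\frac{C(q'/q)^{2\beta}}{1+q'\lambda_{\min}}\|v_0\|^2\le C\Bigl(\frac{\lambda_{\max}}{\lambda_{\min}}\Bigr)^{2\beta}\|v_0\|^2 .$$
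Lemma 2.4 now gives $Q_{\rm cond}(\kappa)\le C\kappa^\beta$.

Proposition 4.2 and Lemma 2.3 give $Q_N\ge C^{-1}N^\beta$. That example has condition number at most $N/\varepsilon$. For $\kappa\ge1/\varepsilon$, taking $N=\lfloor\varepsilon\kappa\rfloor$ gives $Q_{\rm cond}(\kappa)\ge C^{-1}\kappa^\beta$. For smaller $\kappa$, this follows from $Q_{\rm cond}(\kappa)\ge1$. ∎

## 5. Tolerance selection and last-iterate complexity

Corollary 6.1 of [8] gives the largest tolerance that keeps one step within a prescribed factor. For an affine smooth term, Theorem 3.4 gives the corresponding rule for an entire run.

**Corollary 5.1 (Largest tolerance for a run).** *Let $L=0$, $0<\eta<1$, $n\ge2$, and $\Lambda>1$. The bound $\mathcal D_\zeta(x^N)\le\Lambda\,\mathcal D_\zeta(x^0)$ holds for all convex quadratic pairs on $\mathbb R^n$, all $N$, and all admissible sequences if and only if*
$$\eta\le\sqrt{1-\Lambda^{-2/(n-1)}} .$$

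*Proof.* By Propositions 3.1 and 3.3, the bound holds exactly when $(1-\eta^2)^{-(n-1)/2}\le\Lambda$. ∎

The next lemma turns statements about gradients into statements about distances and objective values.

**Lemma 5.2 (Transposition).** *Fix a definite pair and $N\ge1$. With suprema taken over admissible sequences with $x^0\ne x^\star$,*
$$\sup\frac{\|x^N-x^\star\|}{\|x^0-x^\star\|}=\sup\frac{\mathcal D_\zeta(x^N)}{\mathcal D_\zeta(x^0)},\qquad
\sup\frac{2(\zeta(x^N)-\zeta^\star)}{\|x^0-x^\star\|^2}=\sup\frac{\mathcal D_\zeta(x^N)^2}{2(\zeta(x^0)-\zeta^\star)} .$$

*Proof.* The residual condition holds exactly when $e_k=E_kG_k$ for some matrix with $\|E_k\|\le\eta$. For $\|E\|\le\eta$, the matrix $I+\alpha B+E$ is invertible, because $I+\alpha B\succeq bI$ and $b>\eta$. Define
$$\Pi(E)=(I+\alpha B+E)^{-1}(I-\alpha A+E).$$
By (2.2),
$$x^{k+1}-x^\star=\Pi(E_k)(x^k-x^\star),\qquad w_{k+1}=\Pi(E_k^\top)^\top w_k .$$
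Every choice of the $E_k$ and of $x^0$ gives an admissible sequence.

Let $\mathcal T$ be the set of products of $N$ matrices $\Pi(E)$ with $\|E\|\le\eta$. The possible maps $x^0-x^\star\mapsto x^N-x^\star$ are the elements of $\mathcal T$, and the possible maps $w_0\mapsto w_N$ are their transposes. The first identity follows from $\|T\|=\|T^\top\|$. The second follows from $\|(A+B)^{1/2}T\|=\|T^\top(A+B)^{1/2}\|$. ∎

All our lower bounds use definite pairs. Over definite pairs, Theorems 3.4 and 4.3 therefore also describe how far the iterates can move away from the minimizer.

Corollary 6.3 of [8] bounds $\min_{1\le j\le N}\mathcal D_\zeta(x^j)^2$ by a constant times $(\zeta(x^0)-\zeta^\star)/(\alpha N)$. The last iterate has a strictly worse exponent.

**Corollary 5.3 (Last-iterate complexity).** *Under (2.3), for every $N\ge1$,*
$$\sup\frac{\mathcal D_\zeta(x^N)^2}{\zeta(x^0)-\zeta^\star}\asymp\frac1{\alpha N^\gamma},\qquad
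\sup\frac{\zeta(x^N)-\zeta^\star}{\|x^0-x^\star\|^2}\asymp\frac1{\alpha N^\gamma},\qquad \gamma=\frac{2c}{1+c}<1 .$$
*The suprema are over all dimensions, all definite pairs, and all admissible sequences with $x^0\ne x^\star$.*

*Proof.* We have $\Phi_N(v_0)\le N^{-1}\langle v_0,S^{-1}v_0\rangle$. Thus (4.4) and Lemma 2.4 give the first upper bound.

For the example of Proposition 4.2, Lemma 2.3 and $M\succeq(\varepsilon/N)I$ give
$$\zeta(x^0)-\zeta^\star\le C\alpha N\|w_0\|^2\le C\alpha N^\gamma\|w_N\|^2 .$$
This is the first lower bound. The second statement follows from Lemma 5.2. ∎

**Remark 5.4 (Relatively inexact gradient descent).** The method studied in [11] takes steps $x^{k+1}=x^k-(\bar\lambda/L)d_k$ with $\|d_k-\nabla f(x^k)\|\le\sigma\|\nabla f(x^k)\|$. Let $0<\sigma<1$ and $0<\bar\lambda<2/(1+\sigma)$. On a positive definite $L$-smooth quadratic, its gradients satisfy (2.6). Proposition 4.1 then gives
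$$\|\nabla f(x^N)\|^2=O\bigl(L(f(x^0)-\min f)N^{-\gamma}\bigr).$$

This order is attained. The proof of Proposition 4.2 remains valid, with different constants, when the upper cutoff $1$ is replaced by $\min\{1,c^2\bar\lambda\}$. The substitution $v_k=((1-\sigma)I+M)^{-1/2}w_k$ from Lemma 2.4 then gives a solution of (2.6) with $0\prec S\preceq\bar\lambda I$. It satisfies $\|v_N\|^2\ge\|w_N\|^2/2$ and $\langle v_0,S^{-1}v_0\rangle=(1+\sigma)\langle w_0,M^{-1}w_0\rangle$.

## 6. Conclusion

The interior one-step worst case cannot be repeated at consecutive steps, but the increase in stationarity can still accumulate without bound on convex quadratics. In the descent range (2.3), the worst growth has order $c^{-(n-1)}$ in the dimension, $N^\beta$ in the number of steps, and $\kappa^\beta$ in the condition number. For an affine smooth term, the dependence on the dimension is exact. Over definite pairs, the same mechanism lowers the last-iterate exponent from $1$ to $2c/(1+c)$.

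The examples use residuals chosen freely within the tolerance, and those of Section 4 depend on $N$. We do not claim that a particular inner solver produces them. The upper bounds rely on the quadratic structure, so for the general class of [8] we obtain only lower bounds. We have not determined the joint dependence on $n$ and $N$, or the exact value of $Q_{\dim}(n)$ for $L>0$.
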